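# The Evaluation Cost of Kernel Hypothesis Testing under Data Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust two-sample and independence tests of Schrab and Kim attain the minimax rate when $r$ of $n$ samples are corrupted, using order $n^2$ kernel evaluations. We show how far this cost can be reduced. For the Gaussian kernel on $\mathbb R^D$ and $r\ge\sqrt n$, any statistic that keeps the rate under their DC calibration needs order $n\min\{D,n/r\}$ evaluations, even if these are chosen adaptively. The same bound holds for every test that is deterministic or whose random seed is known to the adversary. We match it up to one logarithm with a deterministic test. When the kernel is accessed through random features, we find the worst-case cost up to constants for all $r\ge\log^2 n$. It is $\min\{nr,n^2/r\}$, and a simple DC test attains it. In both models the worst cost over $r$ is about $n^{3/2}$, reached at $r\asymp\sqrt n$, where robustness is still statistically free.

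## 1 INTRODUCTION

Schrab and Kim (2025) showed that a permutation test withstands $r$ corrupted samples once its threshold is raised by $2r$ times the sensitivity of its statistic. They call this the DC procedure. Applied to the empirical MMD and HSIC (Gretton et al., 2005, 2012), it detects every discrepancy larger than a constant times

$$\rho_{n,r}:=\max\{n^{-1/2},\,r/n\},$$

and they prove that this rate is optimal. Their statistics read the whole kernel matrix, and they leave open whether time-efficient kernel tests can be made robust. We study the number of evaluations needed to retain the rate $\rho_{n,r}$.

**Time-efficient kernel tests.** Cheaper statistics have been built from blocks and incomplete designs (Zaremba et al., 2013; Schrab et al., 2022), coresets (Domingo-Enrich et al., 2023), Nyström projections (Chatalic et al., 2025) and random features (Rahimi and Recht, 2007; Choi and Kim, 2024). See also Choi et al. (2026) on optimal testing in subquadratic time. As far as we know, these works treat clean data only. The median-of-means estimator of Lerasle et al. (2019) tolerates outliers, but its guarantee contains a term of order $\sqrt{r/n}$. We know of no earlier lower bound on the cost of robust kernel testing.

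**Public randomness.** The guarantees of the DC procedure rest on inequalities that hold for every draw of the permutations. They therefore survive when the adversary knows the random seed, as happens when an analysis is published in advance for reproducibility. This is the white-box adversary of Ajtai et al. (2022). We require the same property from faster tests, and we also give a lower bound for the DC procedure that involves no adversary at all.

**Outline and summary.** Section 2 defines two models of access to the kernel. Section 3 gives the lower bounds, and Sections 4 and 5 give tests that match them. Section 6 credits the techniques we build on, and all proofs are in the appendix. For both two-sample and independence testing, the cost of detecting a large constant multiple of $\rho_{n,r}$ obeys the following bounds, up to constants.

| Access and kernel | Corruption | Lower bound | Upper bound |
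|---|---|---|---|
| Entries, Gaussian on $\mathbb R^D$ | $\sqrt n\le r\le cn$ | $n\min\{D,\frac nr\}$ | $n\min\{D,\frac nr\log\frac nr\}$ |
| Entries, worst bounded kernel | $\sqrt n\le r\le cn$ | $n^2/r$ | $(n^2/r)\log\frac nr$ |
| Entries, worst bounded kernel | $1\le r\le\sqrt n$ | $nr$ | $n^{3/2}\log n$ |
| Features, worst kernel | $\log^2n\le r\le cn$ | $\min\{nr,n^2/r\}$ | $\min\{nr,n^2/r\}$ |

**Notation.** We write $[n]=\{1,\dots,n\}$ and $d_{\rm ham}$ for the Hamming distance between datasets. Clean data carry a tilde. The error levels $\alpha,\beta>0$ satisfy $\alpha+\beta<1$, and $x:=\log(e/\min\{\alpha,\beta\})$. Kernels are bounded and written as $k(y,y')=K\langle\varphi(y),\varphi(y')\rangle$ and $\ell(z,z')=L\langle\psi(z),\psi(z')\rangle$, with $\|\varphi\|,\|\psi\|\le1$ and $K,L\ge1$. The orthogonal projection onto a subspace $V$ is $\Pi_V$.

## 2 ROBUST TESTING UNDER AN EVALUATION BUDGET

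### 2.1 Testing framework

**Testing problems.** In the two-sample problem, the clean data are independent samples $Y_1,\dots,Y_n\sim P$ and $Z_1,\dots,Z_n\sim Q$. The null is $P=Q$ and the *discrepancy* is $\mathrm{MMD}_k(P,Q)$. In the independence problem, the clean data are $n$ i.i.d. pairs $(Y_i,Z_i)$. The null is independence and the discrepancy is $\mathrm{HSIC}_{k,\ell}$, the Hilbert–Schmidt norm of the cross-covariance operator. Neither discrepancy is squared.

**Access models.** An algorithm sees the data only through evaluations, which it may choose adaptively. Its *cost* is the largest number of evaluations it makes.

- In the *entry model*, an evaluation returns the value of $k$ or $\ell$ at two chosen samples.
- In the *feature model*, $k(y,y')=K\,\mathbb E_\theta[\varphi_\theta(y)\varphi_\theta(y')]$ with $|\varphi_\theta|\le1$, and likewise for $\ell$. An evaluation returns one chosen feature at one chosen sample. By Bochner's theorem, every continuous translation-invariant kernel has such features.

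**Robustness.** Let $\phi_\omega$ be a test with random seed $\omega$, and call $\mathcal X$ a *corruption* of $\widetilde{\mathcal X}$ if $d_{\rm ham}(\mathcal X,\widetilde{\mathcal X})\le r$. The test has *robust level* $\alpha$ if, under every null,

$$\mathbb P\big(\phi_\omega\text{ rejects on some corruption of }\widetilde{\mathcal X}\big)\le\alpha .$$

Its *robust power* is the probability that it rejects on every corruption of $\widetilde{\mathcal X}$. These are outer and inner probabilities where needed. The test *detects* $\rho$ if it has robust level $\alpha$, and robust power at least $1-\beta$ whenever the discrepancy is at least $\rho$. For deterministic tests this is the usual requirement under adversarial corruption.

**DC procedure.** Given a statistic $T$, let $T_0$ be its observed value. Let $T_1,\dots,T_B$ be its values after i.i.d. uniform permutations from a group that preserves the null laws, and let $q$ be the $(1-\alpha)$-quantile of $T_0,\dots,T_B$. Suppose that replacing one sample changes each $T_i$ by at most $\Delta$. The DC test rejects when $T_0>q+2r\Delta$. The proof of Schrab and Kim (2025, Lemma 1) shows that it has robust level $\alpha$: a corruption moves $T_0$ and $q$ by at most $r\Delta$ each.

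### 2.2 Reduction to a mean testing problem

Our upper bounds treat both problems at once, through the usual pairing of samples (see Schrab et al., 2022). Set

$$\xi_i=\tfrac12\big(\varphi(Y_i)-\varphi(Z_i)\big)\quad\text{or}\quad \xi_i=\tfrac14\big(\varphi(Y_{2i-1})-\varphi(Y_{2i})\big)\otimes\big(\psi(Z_{2i-1})-\psi(Z_{2i})\big).$$

These vectors lie in the unit ball, and at most $r$ of them are corrupted. The clean vectors are i.i.d., and their law is symmetric under the null. A swap within a pair flips the sign of $\xi_i$.

Their mean $\mu$ has norm $\mathrm{MMD}/(2\sqrt K)$ or $\mathrm{HSIC}/(2\sqrt{KL})$. We write $\varrho$ for the norm corresponding to discrepancy $\rho$. An inner product $\langle\xi_i,\xi_j\rangle$ costs at most eight entries. In the feature model, $\xi_i$ is a function $\theta\mapsto\xi_i(\theta)\in[-1,1]$, where $\theta$ is a pair of independent feature indices in the independence problem. One value of this function costs at most four evaluations.

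## 3 LOWER BOUND ON THE COST OF ROBUSTNESS

**Assumption 1** (Simplex of dimension $D$). There are points $a_0,\dots,a_D$ and constants $\kappa_0$ and $\eta>0$ with $k(a_i,a_j)=\kappa_0+\eta\mathbf 1(i=j)$.

The Gaussian kernel $\exp(-\|y-y'\|^2/h^2)$ on $\mathbb R^D$ satisfies this with $\eta=1-e^{-1}$, for every $D$ and $h$: take a regular simplex of side $h$. For independence testing we only assume that $\psi$ is not constant.

**Theorem 1** (Cost of robustness). *Fix $\delta\in(0,1)$. There is $c>0$, depending only on $\delta$, $\eta$ and $\ell$, for which the following holds in both testing problems, for all $n,r\ge1$ and $0<\rho\le c$. Consider either*

- *the entry model under Assumption 1, with $N\le c\,r\rho^{-1}\min\{D,\rho^{-1}\}$; or*
- *the feature model for the Fourier features of $k(y,y')=D^{-1}\sum_{j\le D}e^{-(y_j-y_j')^2}$, for a suitable $D\asymp\rho^{-2}$, with $N\le c\,r\rho^{-2}$.*

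*(i) (All tests) Every test of cost $N$ and robust level $\alpha$ has robust power at most $\alpha+\delta$ against some alternative of discrepancy at least $\rho$.*

*(ii) (DC tests) Let $T$ be a statistic of cost $N$. It may be randomised, provided that $\Delta$ bounds its sensitivity for each seed. For any $B$, there is an alternative of discrepancy at least $\rho$ under which the DC test, run on uncorrupted data, rejects with probability at most $\alpha+\delta$.*

In the entry model, the hard alternative places extra mass of order $\rho$ on one atom. Erasing that atom from the data would take about $\rho n$ corruptions. The adversary only needs to erase it from the answers that the test receives, and this takes about $N\rho/D+N\rho^2$ corruptions.

Part (ii) charges for one computation of $T$ only, so the permuted statistics may together read the entire matrix. It applies to every way of combining the DC procedure with incomplete designs, coresets or Nyström projections computed from kernel entries. In high dimension, a statistic of linear cost cannot improve on the separation $\sqrt{r/n}$, the square root of the optimal corruption term.

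## 4 ROBUST TESTING FROM FEW KERNEL ENTRIES

**Theorem 2** (Uniform separation from few entries). *Let $\rho\le1/2$ and $n\ge C_{K,L}(r/\rho+x/\rho^2)$. In both testing problems the following hold, with $C$ depending only on $K,L,\alpha,\beta$.*

*(i) (Any bounded kernel) The deterministic Algorithm 1 detects $\rho$ at cost at most $C(r+\rho^{-1})\rho^{-2}\log(1/\rho)$.*

*(ii) (Low dimension) If the kernels are strictly decreasing functions of Euclidean distance in dimension at most $D$, a deterministic test detects $\rho$ at cost at most $C(r+\rho^{-1})\rho^{-1}D$.*

The condition on $n$ is the separation condition of Schrab and Kim, including its dependence on $\alpha$ and $\beta$. No decay of the kernel spectrum is assumed. The test in (i) has two parts. The first finds a mean lying in directions of large variance, and the second finds a mean lying in a direction of small variance.

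**Landmarks.** Randomly drawn landmarks can be corrupted by an adversary who knows the seed. We select them from the whole observed sample, using the following auxiliary fact.

**Lemma 1** (Landmarks). *Let $\xi_1,\dots,\xi_n$ lie in the unit ball and let $1\le d\le n/2$. From $O(nd)$ inner products one can deterministically choose at most $d$ of them, with span $V$, such that $n^{-1}\sum_i\langle v,\xi_i\rangle^2\le9/d$ for every unit vector $v\perp V$.*

**Trimmed block statistic.** The main difficulty lies outside $V$. The budget allows blocks of size $d\approx1/\rho$, and each block then carries a signal of size $d^2\rho^2\approx1$ in the sum $\sum_{i\ne j}\langle\xi_i,\xi_j\rangle$. One corrupted vector aligned with the block sum can move this statistic by $\sqrt d$. We need a statistic with the same signal and nearly constant sensitivity.

For a block $\xi_1,\dots,\xi_d$ with Gram matrix $G$, put $R=(I+G)^{-1}$ and $w_i(t)=\mathbf 1(t\le1/R_{ii})$. For $\tau>0$, define

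$$u(\xi_1,\dots,\xi_d)=d-\int_0^2\min_f\Big[\|f\|^2+\sum_{i=1}^d\min\big\{(w_i(t)-\langle f,\xi_i\rangle)^2,\ \tau\big\}\Big]dt. \tag{1}$$

This depends only on $G$. It measures how well a ridge regression with capped losses fits the targets $w_i(t)$. With constant targets, the regression would weight the vectors by their leverages, and the weighted mean could vanish even when $\mu\ne0$. The targets in (1) are chosen to prevent this.

**Lemma 2** (Sensitivity, bias and signal). *Let all vectors lie in the unit ball.*

*(i) Replacing one vector changes $u$ by at most $10\tau$.*

*(ii) For independent symmetric vectors, $\mathbb Eu\le12\,d\,e^{-\tau/4}$.*

*(iii) Fix $\xi_1,\dots,\xi_n$ with average $\bar\xi$, and let $2\le d\le n/2$. Suppose that a unit vector $v$ satisfies $\langle v,\bar\xi\rangle\ge a\ge0$ and $n^{-1}\sum_i\langle v,\xi_i\rangle^2\le9/d$. For a block drawn uniformly without replacement, $\mathbb Eu\ge d(d-1)(a^2/20-1/n)$.*

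> **Algorithm 1: Landmark and trimmed block test**
>
> **Inputs:** observed vectors $\xi_i$, robustness $r$, separation $\varrho$, error parameter $x$.
>
> 1. Set $\epsilon=\varrho/60$, $\tau=4\log(1/\epsilon)$ and $d=\lceil\tau/\epsilon\rceil$.
> 2. Keep the first $n_0=\lceil2r/\epsilon+4x/\epsilon^2\rceil$ vectors. Let $\bar\xi$ be their average.
> 3. Choose $V$ by Lemma 1.
> 4. Let $U$ be the sum of $u$ over $\lfloor n_0/d\rfloor$ consecutive disjoint blocks of size $d$.
>
> **Output:** reject if $\|\Pi_V\bar\xi\|>3\epsilon$ or $U>11\tau\epsilon n_0$.

**High corruption regime.** For $\sqrt n\le r\le cn$ and $\rho\asymp r/n$, Theorems 1 and 2 agree up to the factor $\log(n/r)$. For Gaussian kernels in dimension $D\le n/r$, they agree up to constants.

**Low corruption regime.** For $r\le\sqrt n$, the minimax rate does not depend on $r$. The cost of attaining it is nevertheless at least of order $nr$ when $D\ge\sqrt n$. In particular, no test of near-linear cost attains it once $r$ grows like a power of $n$.

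**Secret seeds.** Theorem 1(i) fails if the adversary must act before the seed is drawn. In that case, run Algorithm 1 on a random subsample of size $n_0\asymp\rho^{-2}$, with robustness $r_0=\lceil1/\rho\rceil$ and errors $\alpha/2,\beta/2$. By Markov's inequality, the subsample has more than $r_0$ corrupted vectors with probability $O(r/(\rho n))$. The total errors are thus at most $\alpha,\beta$ when $\rho$ is a large multiple of $\rho_{n,r}$, and the cost is $O(\rho^{-3}\log(1/\rho))$. At $r=n^{3/4}$ this is about $n^{3/4}$, whereas every DC statistic needs order $n^{5/4}$ in high dimension.

## 5 ROBUST TESTING FROM FEW RANDOM FEATURES

A mean of norm $\varrho$ may be spread thinly over all features, or concentrated on a fraction $\varrho^2$ of them. The first case calls for few features on many samples, and the second for many features on few samples. We cover all dyadic scales between the two.

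> **Algorithm 2: Multiscale feature DC test**
>
> **Inputs:** observed vectors $\xi_i$, robustness $r$, separation $\varrho$, errors $\alpha,\beta$, and $B\ge1/\alpha$.
>
> 1. Set $J=\lceil\log_2(2/\varrho)\rceil$. For $j\in[J]$, set
> $$m_j=\lceil2x4^{J-j}\rceil,\qquad x_j=2x+\log(2^{J-j+2}m_j),\qquad n_j=\lceil16r2^j+32x_j4^j\rceil .$$
> 2. Draw independent features $\theta_{jl}$ for $j\in[J]$ and $l\in[m_j]$.
> 3. Define $T=\max_{j,l}\big\{\big|\sum_{i\le n_j}\xi_i(\theta_{jl})\big|-\sqrt{2n_jx_j}\big\}$.
>
> **Output:** the DC test for $T$, with $\Delta=2$ and $B$ independent random sign flips of the $\xi_i$.

**Theorem 3** (Uniform separation from few features). *Let $\rho\le1/2$ and $n\ge C_{K,L}(r/\rho+x/\rho^2)$. In both testing problems, Algorithm 2 detects $\rho$ at cost at most $C\rho^{-2}(r+\log^2(1/\rho))$, with $C$ depending only on $K,L,\alpha,\beta$.*

The sign flips reuse the same evaluations, and the remaining arithmetic is $O(B)$ times the cost. By Theorem 1, the cost is optimal up to constants, in the worst case over kernels, once $r\ge\log^2(1/\rho)$. At the minimax rate it grows like $nr$ until $r=\sqrt n$ and then falls like $n^2/r$.

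## 6 RELATED WORK: QUERY COMPLEXITY OF KERNEL METHODS

**Lower bounds.** Cesa-Bianchi et al. (2015) and Fernandez et al. (2019) use hidden cluster structure to bound the number of kernel entries needed for learning. Bhattacharjee et al. (2024) show that deterministic approximation of a bounded positive semidefinite matrix to spectral error $\epsilon n$ needs $\Omega(n/\epsilon)$ entries, and that $O(n/\epsilon^2)$ suffice. Their upper bound approximates the MMD within $\rho$ from $O(n/\rho^4)$ entries. Their lower bound lets the adversary choose the whole matrix, so it does not apply to i.i.d. data with $r$ corruptions. Acharya et al. (2021) derive robust testing lower bounds from Hamming couplings of datasets. Theorem 1 applies that idea to the answers seen by a query algorithm.

**Upper bounds.** Lemma 1 combines the lower barrier argument of Batson et al. (2012) with merging along a tree, which Calandriello et al. (2017) use for randomised kernel dictionaries. We use it as a tool and claim no novelty for it. Regularised two-sample statistics appear in Harchaoui et al. (2007) and Hagrass et al. (2024), and capping squared residuals is classical in robust regression. To our knowledge, the statistic (1) and Lemma 2 are new. The allocation across scales in Algorithm 2 follows Levin's work investment strategy (see Goldreich, 2017, Chapter 8).

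## 7 CONCLUSION

In the high corruption regime, the quadratic cost of the tests of Schrab and Kim can be reduced by a factor of about $r$ without changing their rate. In high dimension, no DC test and no test with public randomness can save more. With random features, a DC test attains the worst-case optimal cost for all $r\ge\log^2n$.

**Limitations and future work.** In the entry model, a logarithmic gap remains for $r\ge\sqrt n$, and our bounds do not match for $r\ll\sqrt n$. Algorithm 1 is not of DC form. It also saves evaluations only, since our method of computing (1) enumerates the $2^d$ subsets of a block. The feature lower bound uses an additive kernel that is not characteristic, and we do not claim it for the Fourier features of the Gaussian kernel. Neither model covers algorithms that work directly with the coordinates of the data. We report no experiments.

---

# Supplementary Materials

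Appendix A proves the lower bound, and Appendices B and C prove the two upper bounds.

## A PROOF OF THE LOWER BOUND

### A.1 A coupling that hides the alternative

**Common setup.** We call the arguments of $k$ *points*. In the two-sample problem these are the $2n$ samples, and those of the second sample are called *eligible*. In the independence problem they are the $Y_i$. There we draw the $Z_i$ uniformly from two values $b_0,b_1$ with $\psi(b_0)\ne\psi(b_1)$, and call $Y_i$ eligible when $Z_i=b_1$.

Give the eligible points law $Q$ and the others law $P$. The null holds if $P=Q$. In general the discrepancy is $c_0\,\mathrm{MMD}_k(P,Q)$, with $c_0=1$ in the two-sample problem. In the independence problem $c_0=\sqrt L\|\psi(b_1)-\psi(b_0)\|/4$, because the cross-covariance of $\varphi(Y)$ and $\psi(Z)$ is

$$\tfrac14(\mathbb E_Q\varphi-\mathbb E_P\varphi)\otimes(\psi(b_1)-\psi(b_0)).$$

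In that problem we condition on the $Z_i$, which fixes all evaluations related to $\ell$.

Put $\gamma=\delta^2/9$. In each model we couple a null dataset $\mathcal X^0$ with an alternative dataset $\mathcal X^1$, of discrepancy at least $\rho$, so that the following holds.

> **(H)** For every deterministic algorithm of cost $N$, there is a random dataset $\mathcal X'$ on which the algorithm has the same output as on $\mathcal X^0$, and $\mathbb E\,d_{\rm ham}(\mathcal X',\mathcal X^1)\le\gamma r$.

**Entry model.** Let $P$ be uniform on $a_1,\dots,a_D$. Let $Q=(1-p)P+p\delta_{a_0}$ with $p=\rho/(c_0\sqrt\eta)$, which is at most one for small $c$. Then $\mathrm{MMD}_k^2(P,Q)=p^2\eta(1+1/D)$, so the discrepancy is at least $\rho$.

Draw all points of $\mathcal X^0$ from $P$. Independently, put each eligible index in a set $S$ with probability $p$. Form $\mathcal X^1$ by moving the points in $S$ to $a_0$.

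Run the algorithm on $\mathcal X^0$. Diagonal entries are constant and can be ignored. Any other query reveals only whether its two points are equal. Call an index *matched* once it has appeared in a query answered "equal", and let $\mathcal M$ be the final set of matched indices. We claim that

$$\mathbb E|\mathcal M|\le8N/D. \tag{2}$$

At most $4N/D$ indices appear in more than $D/2$ queries. For the others, consider a query with an endpoint $i$ that is so far unmatched and has appeared in at most $D/2$ earlier queries. Condition on the earlier answers and on all points except $i$. Point $i$ is then uniform on the atoms not occupied by its earlier query partners, and there are at least $D/2$ such atoms. It therefore becomes matched at this query with probability at most $2/D$. Summing over at most $2N$ endpoints proves (2).

Let $W$ consist of $S\cap\mathcal M$ together with the endpoints of all queries of this run that have both ends in $S$. The run is independent of $S$, so

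$$\mathbb E|W|\le8pN/D+2p^2N\le\gamma r$$

when $c$ is small enough. Form $\mathcal X'$ from $\mathcal X^1$ by restoring the points in $W$ to their values in $\mathcal X^0$.

The datasets $\mathcal X'$ and $\mathcal X^0$ differ only on $S\setminus W$. Consider a query $(i,j)$ of the run with $i\in S\setminus W$. Its answer on $\mathcal X^0$ is "different", since $i\notin\mathcal M$. Its answer on $\mathcal X'$ is also "different", since point $i$ equals $a_0$ and $j\notin S$. By induction over the queries, the two runs coincide. This proves (H).

**Feature model.** Take $D=\lfloor c_0^2/\rho^2\rfloor$. Each Fourier feature of the additive kernel has the form $\cos(sy_j+b)$, so it reads a single coordinate. Let $P=\delta_0$ and $Q=\delta_{e_j}$, with $j$ uniform on $[D]$. For every $j$,

$$\mathrm{MMD}_k^2(P,Q)=2(1-e^{-1})/D\ge\rho^2/c_0^2 .$$

Run the algorithm on $\mathcal X^0$, whose points all equal $0$. Let $W$ be the set of points at which it evaluates a feature reading coordinate $j$. The run is independent of $j$, so $\mathbb E|W|\le N/D\le\gamma r$ for small $c$. Restoring the points in $W$ proves (H). In this model the bounds below hold on average over $j$, and hence for some $j$.

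### A.2 Proof of Theorem 1

(i) Apply (H) for each value of the seed. If the test rejects on every corruption of $\mathcal X^1$, then either it rejects on $\mathcal X^0$ or $d_{\rm ham}(\mathcal X',\mathcal X^1)>r$. By the level condition and Markov's inequality, this has probability at most $\alpha+\gamma\le\alpha+\delta$.

(ii) Let $T_i$ and $T_i^0$, for $0\le i\le B$, be the statistics computed on $\mathcal X^1$ and $\mathcal X^0$ with the same seed and permutations. Given these, the $i$th statistic is computed by a deterministic algorithm of cost $N$ and has sensitivity at most $\Delta$. Hence (H), applied separately for each $i$, gives

$$\mathbb P\big(|T_i-T_i^0|>r\Delta\big)\le\gamma .$$

Call $i$ *bad* if this event occurs. Outside an event of probability $\gamma+\sqrt\gamma$, the index $0$ is not bad and at most a fraction $\sqrt\gamma$ of the indices are bad.

Suppose that this holds and that the DC test rejects. At least $(1-\alpha)(B+1)$ indices satisfy $T_i\le q$. Each of these that is not bad satisfies

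$$T_i^0\le q+r\Delta<T_0-r\Delta\le T_0^0 .$$

Thus $\#\{i:T_i^0\ge T_0^0\}\le(\alpha+\sqrt\gamma)(B+1)$. The $T_i^0$ are exchangeable, so this has probability at most $\alpha+\sqrt\gamma$. The rejection probability is therefore at most $\alpha+3\sqrt\gamma=\alpha+\delta$. ∎

## B PROOFS FOR THE ENTRY MODEL

### B.1 Proof of Lemma 1

**One reduction step.** Let $A=\sum_ip_i\,\xi_i\otimes\xi_i$ for a probability vector $p$. We claim that for $\nu\in(0,1)$ and an integer $s\ge1$, there are indices $i_1,\dots,i_s$ in the support of $p$ with

$$\frac1s\sum_{t\le s}\xi_{i_t}\otimes\xi_{i_t}\succeq(1-\nu)A-\frac1{\nu s}I. \tag{3}$$

Work in the span of the support, so that the construction needs only its Gram matrix. Put $\Phi(X)=\operatorname{tr}(AX^{-1})$. We maintain $X\succ0$ and $\Phi(X)\le\nu$, starting from $X=I/\nu$.

These conditions imply $A\preceq\nu X$. So $Y=X-(1-\nu)A$ satisfies $Y\succeq(1-\nu)X$, and $1+\Phi(Y)\le1/(1-\nu)$. If $\lambda_j$ are the eigenvalues of $Y^{-1/2}AY^{-1/2}$, then

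$$\Phi(Y)-\Phi(X)=\sum_j\Big(\lambda_j-\frac{\lambda_j}{1+(1-\nu)\lambda_j}\Big)\le(1-\nu)\sum_j\lambda_j^2 .$$

By the Sherman–Morrison formula,

$$\Phi(Y)-\Phi(Y+\xi_i\otimes\xi_i)=\frac{\langle\xi_i,Y^{-1}AY^{-1}\xi_i\rangle}{1+\langle\xi_i,Y^{-1}\xi_i\rangle}.$$

Under $p$, the numerator has mean $\sum_j\lambda_j^2$ and the denominator has mean $1+\Phi(Y)$. For some $i$ the ratio is therefore at least $(1-\nu)\sum_j\lambda_j^2$, and we replace $X$ by $Y+\xi_i\otimes\xi_i$. After $s$ steps, $X\succ0$ gives (3).

**Merging.** Split the indices into groups of size $d$, the last possibly smaller, and summarise each by its uniform distribution. At level $l=1,\dots,\lceil\log_2(n/d)\rceil$, merge the groups in pairs. Mix their summaries in proportion to the group sizes, and apply (3) with

$$\nu_l=\frac1{2l(l+1)},\qquad s_l=d/\nu_l^2 .$$

Let $e_l=\nu_1+\dots+\nu_l\le1/2$. By induction, if a group at level $l$ has second moment operator $A$, the operator of its summary dominates $(1-e_l)A-(e_l/d)I$.

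Apply (3) once more at the root, with $\nu=1/2$ and $s=d$. The resulting operator dominates

$$\frac1{4n}\sum_i\xi_i\otimes\xi_i-\frac9{4d}I .$$

It vanishes on $V^\perp$, which gives the stated bound. Level $l$ has $O(n2^{-l}/d)$ groups, each needing $O(d^2l^8)$ inner products. The total, including the last step, is $O(nd)$. ∎

### B.2 Proof of Lemma 2

We have $R\preceq I$ and $R_{ii}\ge1/(1+G_{ii})\ge1/2$, so $1/R_{ii}\in[1,2]$. For $A\subseteq[d]$, let $R^A$ be $(I+G_{A^cA^c})^{-1}$ padded with zeros. Block inversion gives $R-R^A=R_{\cdot A}(R_{AA})^{-1}R_{A\cdot}$. Hence

$$0\preceq R-R^A\preceq I,\qquad\operatorname{rank}(R-R^A)=|A|. \tag{4}$$

Ridge regression with targets $w$ on the indices outside $A$ has optimal value $w^\top R^Aw$. The integrand in (1) is therefore

$$\min_{A\subseteq[d]}\big\{w(t)^\top R^Aw(t)+\tau|A|\big\}. \tag{5}$$

**(i)** Replace $\xi_1$, and mark the new quantities by primes. The matrix $R^{\{1\}}$ is unchanged. By (4), both $R-R^{\{1\}}$ and $R'-R^{\{1\}}$ are positive semidefinite with trace at most one. Thus $\sum_i|R_{ii}-R'_{ii}|\le2$, and

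$$\int_0^2\#\{i:w_i(t)\ne w_i'(t)\}\,dt=\sum_i\Big|\frac1{R_{ii}}-\frac1{R'_{ii}}\Big|\le8 .$$

Each capped loss in (1) lies in $[0,\tau]$. For fixed $f$ and $t$, only the first loss and those with a changed target are affected. So $|u-u'|\le2\tau+8\tau$.

**(ii)** By symmetry we may fix the vectors and multiply them by independent uniform signs $\sigma_i$. This conjugates $R$ and every $R^A$ by $\operatorname{diag}(\sigma)$, and leaves $w(t)$ unchanged. The term $A=\emptyset$ of (5) has expected integral

$$\sum_iR_{ii}\int_0^2w_i(t)\,dt=d .$$

Consequently

$$\mathbb Eu=\int_0^2\mathbb E\max_A\big\{\sigma^\top Q_A\sigma-\tau|A|\big\}\,dt,\qquad Q_A=\operatorname{diag}(w(t))\,(R-R^A)\operatorname{diag}(w(t)).$$

By (4), $0\preceq Q_A\preceq I$ and $Q_A$ has rank at most $|A|$. For a standard Gaussian vector $g$,

$$\mathbb E\,e^{\sigma^\top Q_A\sigma/4}=\mathbb E\,e^{\langle Q_A^{1/2}g,\sigma\rangle/\sqrt2}\le\mathbb E\,e^{g^\top Q_Ag/4}\le2^{|A|/2}.$$

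By Jensen's inequality, the expected maximum is at most

$$4\log\sum_A2^{|A|/2}e^{-\tau|A|/4}=4d\log\big(1+\sqrt2e^{-\tau/4}\big).$$

Integrating over $t$ gives $\mathbb Eu\le8\sqrt2\,de^{-\tau/4}\le12\,de^{-\tau/4}$.

**(iii)** Take $A=\emptyset$ in (5). Since $\int_0^2w_iw_j\,dt=1/\max\{R_{ii},R_{jj}\}$, the diagonal terms cancel $d$, and

$$u\ge\sum_{i\ne j}\frac{-R_{ij}}{\max\{R_{ii},R_{jj}\}}. \tag{6}$$

All $d(d-1)$ terms have the same expectation. Consider the term of the first two positions, and condition on the set $\mathcal J$ of the $d-2$ indices in the other positions. For $i,j\notin\mathcal J$, define

$$M=\Big(I+\sum_{l\in\mathcal J}\xi_l\otimes\xi_l\Big)^{-1},\qquad g_{ij}=\langle\xi_i,M\xi_j\rangle,\qquad h_i=\frac1{1+g_{ii}}\in[\tfrac12,1].$$

If the first two positions hold $i$ and $j$, the Schur complement formula shows that the leading $2\times2$ block of $R$ is

$$\begin{pmatrix}1+g_{ii}&g_{ij}\\g_{ij}&1+g_{jj}\end{pmatrix}^{-1}.$$

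The determinant cancels in the ratio in (6), so the term equals

$$H_{ij}:=g_{ij}\min\{h_i,h_j\}=\tfrac12g_{ij}+\int_{1/2}^1g_{ij}\,\mathbf 1(h_i\ge t)\mathbf 1(h_j\ge t)\,dt .$$

The integral is a positive semidefinite matrix in $(i,j)$. Also $H_{ii}=g_{ii}/(1+g_{ii})\le1/2$.

Let $n'=n-d+2$, and let $m$ be the average of the $n'$ vectors outside $\mathcal J$. The pair $(i,j)$ is uniform over distinct indices outside $\mathcal J$. Using $n'-1\ge n/2$,

$$\mathbb E[H_{ij}\mid\mathcal J]\ge\frac{n'^2\langle m,Mm\rangle-n'}{2n'(n'-1)}\ge\frac12\langle m,Mm\rangle-\frac1n .$$

Finally, $\mathbb Em=\bar\xi$ and $\mathbb E\langle v,M^{-1}v\rangle\le1+9(d-2)/d\le10$. The Cauchy–Schwarz inequality gives

$$a^2\le(\mathbb E\langle v,m\rangle)^2\le\mathbb E\langle v,M^{-1}v\rangle\;\mathbb E\langle m,Mm\rangle\le10\,\mathbb E\langle m,Mm\rangle .$$

So each term of (6) has expectation at least $a^2/20-1/n$. ∎

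### B.3 Proof of Theorem 2

We use the bounded differences inequality in two forms (McDiarmid, 1989). Let $F$ be a function of $n$ independent variables that changes by at most $b$ when one of them changes. Alternatively, let $F$ be a function of a uniform permutation of $[n]$ that changes by at most $b$ under a transposition. In both cases, each tail of $F-\mathbb EF$ beyond $t$ has probability at most $\exp(-2t^2/(nb^2))$.

The sample size condition provides $n_0$ vectors, and we write $n$ for $n_0$ in this proof. Since $\epsilon\le1/60$, the parameters satisfy

$$r+\sqrt{nx}\le\epsilon n,\qquad 1/n\le\epsilon^2/4,\qquad\tau\ge16,\qquad2\le d\le n/2 .$$

Let $\tilde\xi$ be the clean tuple. Its average is at expected distance at most $n^{-1/2}$ from $\mu$, and this distance has bounded differences $2/n$. So, with probability at least $1-e^{-x}$, the average $\bar\xi$ of every corruption satisfies

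$$\|\bar\xi-\mu\|\le(1+\sqrt2)\sqrt{x/n}+2r/n\le3\epsilon. \tag{7}$$

**(i) Level.** Under the null, (7) gives $\|\Pi_V\bar\xi\|\le3\epsilon$, however $V$ was influenced by the adversary. Lemma 2(ii) gives $\mathbb EU(\tilde\xi)\le12\epsilon n$. By Lemma 2(i) and bounded differences, with probability at least $1-e^{-x}$ every corruption satisfies

$$U\le12\epsilon n+10\tau\sqrt{nx}+10\tau r\le11\tau\epsilon n .$$

The robust level is thus at most $2e^{-x}\le\alpha$.

**Power.** Let $\|\mu\|\ge60\epsilon$. Define two sets of clean tuples:

- $\mathcal E$ contains those within Hamming distance $r$ of some tuple that satisfies the hypothesis of Lemma 2(iii) with $a=54\epsilon$.
- $\mathcal F$ contains those with $U\le11\tau\epsilon n+10\tau r$.

Suppose that (7) holds and that the test accepts some corruption $\xi$. Then $\tilde\xi\in\mathcal F$ by Lemma 2(i). Moreover,

$$\|\bar\xi-\Pi_V\bar\xi\|\ge60\epsilon-3\epsilon-3\epsilon=54\epsilon .$$

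Taking $v$ in the direction of $\bar\xi-\Pi_V\bar\xi$ and using Lemma 1 shows that $\tilde\xi\in\mathcal E$. It remains to prove that $\mathbb P(\tilde\xi\in\mathcal E\cap\mathcal F)\le e^{-x}$.

Fix a tuple $\tilde\xi\in\mathcal E$ and a tuple $\zeta$ witnessing its membership. Only then draw a uniform permutation $\pi$, so that the blocks are independent of $\zeta$. Since $\lfloor n/d\rfloor d(d-1)\ge nd/4$, Lemma 2(iii) gives

$$\mathbb E_\pi U(\zeta^\pi)\ge\frac{nd}4\Big(\frac{54^2}{20}-\frac14\Big)\epsilon^2\ge36\tau\epsilon n .$$

A transposition changes $U$ by at most $20\tau$. With probability at least $1-e^{-x}$, therefore,

$$U(\tilde\xi^\pi)\ge U(\zeta^\pi)-10\tau r\ge36\tau\epsilon n-20\tau\sqrt{nx}-10\tau r\ge16\tau\epsilon n+10\tau r,$$

and then $\tilde\xi^\pi\notin\mathcal F$.

So the function $p(\tilde\xi)=\mathbb P_\pi(\tilde\xi^\pi\in\mathcal F)$ is at most $e^{-x}$ on $\mathcal E$. This function is measurable and permutation invariant. As the clean vectors are exchangeable,

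$$\mathbb P(\tilde\xi\in\mathcal E\cap\mathcal F)\le\mathbb P\big(p(\tilde\xi)\le e^{-x},\ \tilde\xi\in\mathcal F\big)=\mathbb E\big[p\,\mathbf 1(p\le e^{-x})\big]\le e^{-x}.$$

The robust power is at least $1-2e^{-x}\ge1-\beta$.

**Cost.** Choosing $V$, computing $\|\Pi_V\bar\xi\|$ and computing the block Gram matrices each take $O(nd)$ inner products. Finally,

$$nd=O\big((r+x/\epsilon)\,\epsilon^{-2}\log(1/\epsilon)\big).$$

**(ii)** Each entry reveals a Euclidean distance. Process the $O(n)$ samples in order, keeping an affinely independent subset that spans those seen so far. The distances from a new sample to this subset determine its projection onto the affine hull and its distance from the hull. If that distance is positive, add the sample to the subset. This recovers the configuration up to isometry from at most $D+1$ entries per sample and kernel.

All inner products are then known, and we reject when $\|\bar\xi\|>3\epsilon$. By (7), this test detects $\rho$. Its cost is $O(nD)$. ∎

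## C PROOF FOR THE FEATURE MODEL

### C.1 Proof of Theorem 3

**Level.** Replacing one sample changes each sum in $T$ by at most $2$, for all features and signs. The DC test therefore has robust level $\alpha$.

**Power.** Let $\|\mu\|\ge\varrho$, where $\mu(\theta)=\mathbb E\tilde\xi_1(\theta)\in[-1,1]$. Put $p_j=\mathbb P_\theta(|\mu(\theta)|>2^{-j})$. Splitting the range of $|\mu|$ dyadically gives

$$4^{1-J}\le\varrho^2\le\mathbb E_\theta\,\mu(\theta)^2\le4^{-J}+\sum_{j\le J}4^{1-j}p_j .$$

Hence $\sum_j4^{J-j}p_j\ge3/4$, and $\sum_jm_jp_j\ge x$. With probability at least $1-e^{-x}$, some sampled feature satisfies $|\mu(\theta_{jl})|>2^{-j}$.

By Hoeffding's inequality, all the clean sums lie within $\sqrt{2n_jx_j}$ of their means, except with probability

$$\sum_j2m_je^{-x_j}\le e^{-2x}.$$

When both events hold, the choice of $n_j$ shows that the clean statistic satisfies

$$\widetilde T_0\ge n_j2^{-j}-2\sqrt{2n_jx_j}\ge n_j2^{-j-1}>8r .$$

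The same union bound, applied to the random signs, gives $\mathbb P(\widetilde T_i>0)\le e^{-2x}$ for each $i\in[B]$. If the clean quantile $\tilde q$ is positive, then at least $\lfloor\alpha(B+1)\rfloor\ge\alpha(B+1)/2$ of these $B$ statistics are positive. By Markov's inequality, this has probability at most $2e^{-2x}/\alpha$.

The three failure probabilities sum to at most $\beta(e^{-1}+3e^{-2})<\beta$. Outside them, every corruption has $T_0>6r$ and $q\le2r$. Thus $T_0>q+2r\Delta$, and the test rejects.

**Sample size and cost.** We have $2^J<4/\varrho$ and $x_j=O(x+J-j)$. Hence $\max_jn_j=O(r/\varrho+x/\varrho^2)$, so enough vectors are available. The cost is at most

$$4\sum_jm_jn_j=O\Big(x4^J\sum_j\big(r2^{-j}+x_j\big)\Big)=O\big(x\varrho^{-2}(r+xJ+J^2)\big).\qquad\blacksquare$$
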